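# Near-Optimality of Constraint Relaxation Among Log-Concave Priors for a Gaussian Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint relaxation replaces the indicator of a constraint by an exponential kernel in the distance to it. It is usually treated as an approximation to the sharply constrained model. We show that it can be the better procedure even when the constraint is true.

For a Gaussian mean in any closed convex subset of the unit ball, we determine the best worst-case posterior risk of a proper log-concave prior, with the risk averaged over sample sizes up to $n$. The formula holds up to powers of $\log n$ and an additive $1/n$, uniformly in the dimension. Every such prior is matched, within a factor $C\log^2 n$ and the same additive term, by relaxing a nearby convex set in a weighted Euclidean distance on an affine subspace.

Sharp constraints can be worse by a power of $n$. In regression with nonnegative differences of order $s$, every log-concave prior that obeys the constraint has worst-case risk at sample size $n$ at least of order $n^{-1/2}$ for $s=1$, $n^{-3/4}$ for $s=2$ and $n^{-4/5}$ for $s\ge3$. On a bounded class these exponents are exact, while a relaxed prior attains the minimax rate $n^{-2s/(2s+1)}$ up to a logarithm.

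## 1 Introduction

A standard way to make a Bayesian model monotone, convex or nonnegative is to truncate a convenient prior. Duan et al. (2020) proposed multiplying the prior instead by $\exp(-\text{distance}/\lambda)$, which allows the use of general-purpose samplers. Their theory shows that the relaxed posterior approaches the sharply constrained one as $\lambda\to0$. Behind the proposal is a statistical claim: a constraint need not be enforced exactly in order to reduce estimation error. We ask how good relaxation is in this sense, and whether the sharp limit is the right target.

The comparison needs a class of priors. Without any restriction, priors on finite nets give optimal rates in great generality (Ghosal et al., 2000), but they are rarely usable. We work with log-concave priors, which give log-concave posteriors under a Gaussian likelihood. The class includes Gaussian, Laplace and uniform priors in any basis, their truncations to convex sets, and their relaxations by the distance to a convex set.

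Earlier theory for relaxation mostly controls what is lost relative to an exactly constrained model. See Presman and Xu (2023) for distance-to-set priors, Rosen and Xu (2026) for asymptotics in fixed dimension, and Duan et al. (2026) for contraction rates. Zhou et al. (2024) showed that certain truncated normal priors move mass away from the boundary, which biases the estimation of flat functions. Rates are also known for particular log-concave families (van der Vaart and van Zanten, 2008; Castillo, 2008; Castillo et al., 2015). Notably, Laplace wavelet priors can outperform Gaussian priors on spatially inhomogeneous functions (Agapiou et al., 2021; Agapiou and Wang, 2024). These results do not identify the best log-concave prior for a given constraint, or say whether it can obey the constraint.

We give two answers for the Gaussian mean model. Theorem 4 shows that, for every bounded convex constraint, relaxed priors are optimal among proper log-concave priors up to logarithms, and it gives a geometric formula for the optimal risk. It concerns the risk averaged over sample sizes up to $n$, and it allows the constraint set to be replaced by a nearby convex set. Its proof rests on a packing bound for log-concave measures, Theorem 3.

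Theorem 5 shows that relaxation can be necessary. It concerns the ordinary risk at sample size $n$ on bounded shape constrained classes, and it relaxes the class itself. Up to a factor $\log n$, the worst-case squared errors are as follows.

| Constraint | Best sharp log-concave prior | Relaxed prior (minimax) |
|---|---|---|
| Monotone | $n^{-1/2}$ | $n^{-2/3}$ |
| Convex | $n^{-3/4}$ | $n^{-4/5}$ |
| Nonnegative differences of order $s\ge3$ | $n^{-4/5}$ | $n^{-2s/(2s+1)}$ |

## 2 Relaxed Priors and Their Risk

### 2.1 Notation and Framework

Let $\mathcal R$ be a Euclidean space of finite dimension, with norm $|\cdot|$. At sample size $t>0$ we observe
$$Y_t=\theta_0+t^{-1/2}\xi,$$
where $\xi$ is standard Gaussian in $\mathcal R$. Throughout, $n\ge2$ is an integer. The letters $c$ and $C$ denote positive constants that may change from line to line and are universal unless stated otherwise.

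A prior is *log-concave* if it has a log-concave density with respect to Lebesgue measure on an affine subspace. Point masses are included. Its posterior risk and averaged posterior risk are
$$R_t(\Pi,\theta_0)=E\int|\theta-\theta_0|^2\,\Pi(d\theta\mid Y_t),\qquad \bar R_n(\Pi,\theta_0)=\frac1n\int_0^nR_t(\Pi,\theta_0)\,dt .$$
These account for both the error of the posterior mean and the spread of the posterior. The prior may depend on $n$, but it is held fixed inside the average.

For a probability measure $\Pi$, put
$$F_n(\Pi,\theta_0)=-\frac2n\log\int e^{-n|\theta-\theta_0|^2/2}\,d\Pi=\min_Q\Big\{\int|\theta-\theta_0|^2dQ+\frac2n\mathrm{KL}(Q\,\|\,\Pi)\Big\}.\tag{1}$$
The minimum is over probability measures $Q$, and the second equality is the Gibbs variational principle. Finally, let $\rho_t(\Pi,\theta_0)=\int|\theta-\theta_0|^2\,\Pi(d\theta\mid Y_t=\theta_0)$ be the posterior loss at noiseless data.

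**Lemma 1.** *For every log-concave prior, proper or not, $\rho_t/4\le R_t\le136\rho_t$. If the prior is a probability measure, then*
$$R_n\le136F_n,\qquad F_n/4\le\bar R_n\le136F_n .$$

The proof is in Appendix A. The usual prior mass condition $\Pi(|\theta-\theta_0|\le\epsilon)\ge e^{-n\epsilon^2}$ implies $F_n\le3\epsilon^2$. Hence any rate obtained from that condition also bounds $\bar R_n$. Likewise, if $R_t\le At^{-a}$ for all $t\le n$, with $a<1$, then $\bar R_n\le An^{-a}/(1-a)$.

### 2.2 Constructing the Distance

Duan et al. (2020) observe that different directions may be relaxed by different amounts. A single sequence of weights suffices for our results. A *frame* is an ordered orthonormal system $e=(e_1,\dots,e_J)$ in $\mathcal R$. On its span, set
$$|x|_e^2=\sum_{j=1}^J j\,\langle x,e_j\rangle^2 .$$
Let $\mathcal P$ be a nonempty compact convex subset of a translate of this span. The *relaxed prior* $\tilde\Pi_\lambda$ is the probability measure on that translate with density
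$$\tilde\pi_\lambda(\theta)\propto\exp\Big(-\lambda^{-1}\min_{x\in\mathcal P}|\theta-x|_e\Big).\tag{2}$$
This is the exponential kernel of Duan et al. (2020) applied to a flat prior, and it is log-concave.

The weights are explained by inequality (7) below. A log-concave prior with averaged risk $\epsilon^2$ can have variance at most $C\epsilon^2/j$ in its $j$th principal direction, once $j$ exceeds $n\epsilon^2$. The relaxation in (2) has this same variance profile.

### 2.3 Risk of the Relaxed Posterior

Let $g_1,g_2,\dots$ be independent standard normal variables. For $0\le k\le J$, define the weighted Gaussian width
$$W_k(\mathcal P)=E\max_{x\in\mathcal P}\sum_{k<j\le J}j^{1/2}g_j\langle x,e_j\rangle .$$
We measure the amount of relaxation by $\tau=\lambda\ell_J$, where $\ell_J=E(g_1^2+\dots+g_J^2)^{1/2}$.

**Lemma 2.** *If $\mathcal P$ has diameter at most $D$, then for all $\theta_0\in\mathcal R$ and $0\le k\le J$,*
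$$F_n(\tilde\Pi_\lambda,\theta_0)\le\operatorname{dist}(\theta_0,\mathcal P)^2+4\tau^2(1+\log J)+\frac{2k}n\Big\{1+\log\Big(1+\frac{2D}\tau\Big)\Big\}+\frac{2W_k(\mathcal P)}{n\tau}.$$

The proof is in Appendix A. The second term is the cost of leaving the constrained set. The last term is the cost of staying too close to it: when $\tau$ is small, the prior favors the parts of $\mathcal P$ with the most volume and may put little mass near a boundary point.

## 3 Theory

We first recall some facts about log-concave measures; see Brazitikos et al. (2014). A probability measure is *isotropic* if it has mean zero and identity covariance. By Prékopa's theorem, marginals of log-concave functions are log-concave. By Borell's lemma, a real log-concave variable $v$ with $E|v|\le A$ satisfies $P(|v|\ge u)\le Ce^{-cu/A}$.

If a probability measure $\mu$ is a log-concave measure multiplied by $e^{-t|x|^2/2}$, its covariance is at most $I/t$, by the Brascamp–Lieb inequality. It also satisfies $\mathcal W_2^2(Q,\mu)\le2\,\mathrm{KL}(Q\|\mu)/t$ for all $Q$, where $\mathcal W_2$ is the Wasserstein distance (Otto and Villani, 2000).

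We use two deeper results. The first is the solution of the slicing problem, which builds on Guan (2024).

**Theorem 1** (Klartag and Lehec, 2025). *A log-concave probability density $f$ on $\mathbb R^j$ with covariance $\Sigma$ satisfies $\sup f\le C^j(\det\Sigma)^{-1/2}$.*

**Theorem 2** (Eldan and Lehec, 2014; Klartag, 2023). *Let $X$ be isotropic and log-concave in $\mathbb R^J$, and let $G$ be standard Gaussian. For every seminorm, $E\|X\|\le C\log(2J)\,E\|G\|$.*

Eldan and Lehec obtain the factor $C(\log J)^{1/2}$ times a third-moment parameter. That parameter is at most twice the square root of the largest Poincaré constant of an isotropic log-concave measure, and Klartag bounds this constant by $C\log J$.

For a compactly supported probability measure $\mu$, let
$$\mathcal B_q(\mu)=\Big\{\int x\,dQ:\ \mathrm{KL}(Q\|\mu)\le q\Big\}.$$
This is the set of means that can be reached from $\mu$ at information cost $q$. By (1), a prior can have small averaged risk only near such a set. Our first result limits its size.

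**Theorem 3.** *Let $\mu$ be a compactly supported isotropic log-concave probability measure on $\mathbb R^J$, and let $q\ge1$. Any subset of $\mathcal B_q(\mu)$ with pairwise distances greater than $C_0q^{1/2}\log(2J)$ has at most $e^{12q}$ points. The constant $C_0$ is universal.*

The sets $\mathcal B_q$ are closely related to $L_q$-centroid bodies (Latała and Wojtaszczyk, 2008). Width and covering estimates for those bodies were given by Milman (2015) and Mendelson et al. (2019). The dual Sudakov bound in the latter paper gives $e^{Cq}$ Euclidean balls of radius of order $J^{1/2}$. We need the radius $q^{1/2}\log(2J)$, because $J$ will be as large as $q^2$ or more.

**Definition 1.** For a compact convex set $\mathcal D\subset\mathcal R$, let
$$\mathcal C_n(\mathcal D)=\inf\Big\{d_H(\mathcal D,\mathcal P)^2+\frac kn+\Big(\frac{W_k(\mathcal P)}n\Big)^{2/3}\Big\}.$$
Here $d_H$ is the Hausdorff distance. The infimum is over $1\le k\le J\le n^2$, frames of length $J$, and sets $\mathcal P$ as in Section 2.2.

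With $k=J$, this is the bias–variance tradeoff of a projection estimator. The third term describes what log-concave priors can gain beyond it. We can now state the main result.

**Theorem 4.** *Let $\mathcal D$ be a nonempty closed convex subset of the unit ball of $\mathcal R$.*

*(a) Let $\Pi$ be any log-concave probability measure on $\mathcal R$, and put $\epsilon^2=n^{-1}+\sup_{\theta_0\in\mathcal D}\bar R_n(\Pi,\theta_0)$. There is a relaxed prior (2), with $\tau=\epsilon$ and $d_H(\mathcal D,\mathcal P)\le C\epsilon\log n$, such that*
$$\sup_{\theta_0\in\mathcal D}\big\{R_n(\tilde\Pi_\lambda,\theta_0)+\bar R_n(\tilde\Pi_\lambda,\theta_0)\big\}\le C\epsilon^2\log^2n .$$

*(b) With the infimum taken over all log-concave probability measures,*
$$\frac{c\,\mathcal C_n(\mathcal D)}{\log^2n}\ \le\ \frac1n+\inf_\Pi\sup_{\theta_0\in\mathcal D}\bar R_n(\Pi,\theta_0)\ \le\ C\,\mathcal C_n(\mathcal D)\log n .$$

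*The constants do not depend on $\mathcal D$ or on the dimension of $\mathcal R$.*

Theorems 3 and 4 are proved in Appendix B. The lower bound in (b) is for the averaged risk, and it does not exclude a smaller risk at a single sample size. Part (a) is an existence statement, and we do not claim that $\mathcal P$ can be found efficiently in general. In the two examples that follow, $\mathcal P=\mathcal D$ and the frame is explicit.

## 4 Shape Constrained Regression

Take $\mathcal R=\mathbb R^n$ with $|\theta|^2=n^{-1}\sum_i\theta_i^2$. Observing $Y_n$ is then the regression model $y_i=\theta_{0i}+\xi_i$ with independent standard normal errors.

Fix an integer $s\ge1$ and write $(\Delta\theta)_i=\theta_{i+1}-\theta_i$. The constraint cone and a bounded class within it are
$$\mathcal M_s=\{\theta:\Delta^s\theta\ge0\},\qquad \mathcal D_s=\Big\{\theta\in\mathcal M_s:\ |\theta|\le1,\ n^{s-1}\sum_i(\Delta^s\theta)_i\le1\Big\}.$$
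The cases $s=1$ and $s=2$ are monotone and convex regression. The class $\mathcal D_s$ contains the grid values of a translate of a ball of $C^s$ functions, so no estimator has worst-case risk of smaller order than $n^{-2s/(2s+1)}$ (Stone, 1982).

Let $V_l$ consist of the vectors that are polynomial of degree less than $s$ on each block $\{i:(m-1)2^{-l}<i/n\le m2^{-l}\}$. These spaces increase to $\mathbb R^n$. As the frame, take an orthonormal basis of $V_0$ and extend it successively to $V_1,V_2,\dots$. This is a discrete version of the basis of Alpert (1993), and a Haar basis when $s=1$.

**Theorem 5.** *Let $b=\min(s-1/2,\,2)$. The following hold for $n\ge n_0$, where $c$, $C$ and $n_0$ depend only on $s$.*

*(a) Every log-concave prior $\Pi$ supported in $\mathcal M_s$, proper or not, satisfies*
$$\sup_{\theta_0\in\mathcal D_s}R_n(\Pi,\theta_0)\ge c\,n^{-2b/(2b+1)} .$$

*(b) Some log-concave prior supported in $\mathcal M_s$ has $R_n\le Cn^{-2b/(2b+1)}\log n$ throughout $\mathcal D_s$.*

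*(c) The relaxed prior (2) with $\mathcal P=\mathcal D_s$, the frame above and $\tau=n^{-s/(2s+1)}$ satisfies*
$$\sup_{\theta_0\in\mathcal D_s}R_n(\tilde\Pi_\lambda,\theta_0)\le C\,n^{-2s/(2s+1)}\log n .$$

The proof is in Appendix C. Part (a) covers every Gaussian process conditioned to have the required shape, provided that event has positive probability. It also covers spline and Bernstein expansions whose coefficients have a log-concave law that enforces the shape. The hyperparameters may be any deterministic functions of $n$. In particular, (a) applies to the limit as $\lambda\to0$ of the prior in (c), so tightening the constraint loses a power of $n$.

For $s\ge3$, enforcing the true constraint is worse than ignoring it. By (11) below, a flat prior on a suitable $V_l$ has risk $O(n^{-(2s-1)/(2s)})$, which is of smaller order than $n^{-4/5}$. The saturation at $b=2$ parallels the saturation of shape preserving widths found by Konovalov and Leviatan (2003).

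If exactly constrained output is needed, draws from the relaxed posterior can be projected onto $\mathcal M_s$, which does not increase their error. Part (a) does not apply to projected posteriors (Chakraborty and Ghosal, 2021). Nor does it apply to hierarchical or spike-and-slab priors that are not log-concave.

## 5 The Probability Simplex

The best log-concave rate can lie strictly between the sharp rate and the minimax rate. Let $\mathcal D$ be the probability simplex in $\mathbb R^n$, with the ordinary Euclidean norm and sample size $n$. Least squares has risk $O\{(\log n/n)^{1/2}\}$ on this set.

**Proposition 1.** *For large $n$, the worst-case averaged risk over $\mathcal D$ is at least $c$ for every log-concave probability measure supported in $\mathcal D$. It is at least $cn^{-1/3}$ for every log-concave probability measure on $\mathbb R^n$. It is at most $Cn^{-1/3}\log n$ for the relaxed prior with $\mathcal P=\mathcal D$, the coordinate frame and $\tau=n^{-1/6}$.*

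The proof is in Appendix C.

## Appendix A: Proofs of the Risk Bounds

**Proof of Lemma 1.** By translation and scaling, take $\theta_0=0$ and $t=1$. Let $\mu_y$ be the posterior at data $y$, and let $m(y)$ be its mean. The derivative of $m$ is $\operatorname{Cov}(\mu_y)\preceq I$. Applying the transport inequality in both directions gives
$$\mathcal W_2^2(\mu_y,\mu_{y'})\le\mathrm{KL}(\mu_y\|\mu_{y'})+\mathrm{KL}(\mu_{y'}\|\mu_y)=\langle y-y',m(y)-m(y')\rangle .$$

Let $(B_u)$ be standard Brownian motion in $\mathcal R$, and put $a(u)=(E\int|\theta|^2d\mu_{B_u})^{1/2}<\infty$. Then $a(0)^2=\rho_1$ and $a(1)^2=R_1$. For $u<v$, the triangle inequality and Gaussian integration by parts give
$$|a(v)-a(u)|^2\le E\,\mathcal W_2^2(\mu_{B_v},\mu_{B_u})\le(v-u)\,E\operatorname{tr}\operatorname{Cov}(\mu_{B_v})\le(v-u)\,a(v)^2 .$$
Taking $(u,v)=(0,1)$ yields $a(0)\le2a(1)$. Taking $(0,1/2)$ and $(1/2,1)$ yields $a(1)\le(1-2^{-1/2})^{-2}a(0)$. Since $(1-2^{-1/2})^{-4}<136$, the first claim follows.

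For a probability measure $\Pi$, the function $t\mapsto tF_t$ is concave, tends to zero as $t\to0$, and has derivative $\rho_t$. Hence $\rho_n\le F_n=n^{-1}\int_0^n\rho_t\,dt$, which gives the other claims. ∎

For a bounded set $T\subset\mathbb R^J$, write $w(T)=E\sup_{z\in T}\langle G,z\rangle$, where $G$ is standard Gaussian.

**Proof of Lemma 2.** Let $Z$ be the normalizing constant in (2), and let $Z_0=\int e^{-|x|_e/\lambda}dx$. We first bound $Z/Z_0$, in the manner of McMullen's (1991) bound on the Wills functional.

Use the coordinates $j^{1/2}\langle x,e_j\rangle$, in which $|\cdot|_e$ is Euclidean with unit ball $B$. For a compact convex set $T$, Urysohn's inequality gives
$$\operatorname{vol}(T+u\lambda B)\le\operatorname{vol}(B)\,\lambda^J\{u+w(T)/\tau\}^J .$$
Since $\int_0^\infty e^{-u}(u+a)^Jdu\le e^aJ!$ for $a\ge0$,
$$\int e^{-\operatorname{dist}(x,T)/\lambda}dx=\int_0^\infty e^{-u}\operatorname{vol}(T+u\lambda B)\,du\le Z_0\,e^{w(T)/\tau}.$$

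Cover the projection of $\mathcal P$ on the first $k$ directions by $(1+2D/\tau)^k$ balls of radius $\tau$ in the norm $|\cdot|$. The products of these balls with the projection of $\mathcal P$ on the remaining directions cover $\mathcal P$. In the weighted coordinates, each product has Gaussian width at most $\tau k+W_k(\mathcal P)$. Summing over the products,
$$\log(Z/Z_0)\le k\log(1+2D/\tau)+k+W_k(\mathcal P)/\tau .$$

Now let $x_0\in\mathcal P$ be nearest to $\theta_0$, and let $Q$ have density $Z_0^{-1}e^{-|\theta-x_0|_e/\lambda}$. Then $dQ/d\tilde\Pi_\lambda\le Z/Z_0$, so $\mathrm{KL}(Q\|\tilde\Pi_\lambda)\le\log(Z/Z_0)$. The mean of $Q$ is $x_0$. Its variance along $e_j$ is $\lambda^2(J+1)/j$, which is at most $4\tau^2/j$ because $\ell_J^2\ge J^2/(J+1)$. Substituting $Q$ in (1) proves the lemma. ∎

## Appendix B: Proof of the Main Theorem

The first step shows that every reachable mean can be reached by a log-concave measure with bounded covariance. We write $H$ for differential entropy.

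**Lemma 3.** *There is a universal $\kappa$ with the following property. If $\mu$ is as in Theorem 3 and $m\in\mathcal B_q(\mu)$, then some log-concave probability measure $Q$ has mean $m$, covariance at most $\kappa I$, and $\mathrm{KL}(Q\|\mu)\le5q$.*

**Proof.** The point $m$ is the mean of a measure that is absolutely continuous with respect to $\mu$, so it lies in the interior of the support of $\mu$. There is therefore an exponential tilt $Q_0$ of $\mu$ with mean $m$. This tilt is log-concave. It minimizes relative entropy among measures with mean $m$, so $\mathrm{KL}(Q_0\|\mu)\le q$.

*Step 1: the large eigenvalues of $Q_0$.* Let $\zeta_1,\dots,\zeta_j$ be the eigenvalues of $\operatorname{Cov}(Q_0)$ that exceed $\kappa$, and let $V$ be the span of their eigenvectors. Let $f$ be the density of the marginal of $\mu$ on $V$, and let $Q_0^V$ be the marginal of $Q_0$.

Log-concavity gives $\{f(x)f(x')\}^{1/2}\le f\{(x+x')/2\}$, so $\int f^{1/2}\le2^j(\sup f)^{-1/2}$. Isotropy gives $\sup f\ge e^{-H(f)}\ge(2\pi e)^{-j/2}$. The relative entropy of $Q_0^V$ with respect to $f^{1/2}/\int f^{1/2}$ is nonnegative, and this rearranges to
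$$H(Q_0^V)\le\mathrm{KL}(Q_0^V\|f)+2\log\int f^{1/2}\le q+Cj .$$
On the other hand, Theorem 1 gives $H(Q_0^V)\ge\frac12\sum_i\log\zeta_i-Cj$. For a sufficiently large universal $\kappa\ge2$, the two terms $Cj$ total at most $\frac14\sum_i\log\zeta_i$. Hence
$$\sum_{i\le j}\log\zeta_i\le4q .$$

*Step 2: reducing the covariance on average.* Let $X\sim Q_0$ and $U=X_V+G_V$, where $X_V$ is the projection of $X$ on $V$ and $G_V$ is an independent standard Gaussian vector in $V$. Let $Q_U$ be the conditional law of $X$ given $U$, and let $m_U$ be its mean.

The mutual information between $X$ and $U$ is at most $\frac12\sum_i\log(1+\zeta_i)\le4q$. The predictor $U+m_{V^\perp}$ of $X$ is unbiased and has error covariance at most $\kappa I$. Therefore
$$Em_U=m,\qquad E\,\mathrm{KL}(Q_U\|\mu)\le5q,\qquad E\operatorname{Cov}(Q_U)\preceq\kappa I.\tag{3}$$

*Step 3: passing to a single measure.* For $y\in\mathbb R^J$ and a symmetric matrix $M\succeq0$, define
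$$\Psi_{y,M}(a)=-\log\int\exp\Big\{\langle y,x-a\rangle-\tfrac12\langle x-a,M(x-a)\rangle\Big\}\,d\mu(x).$$
By Prékopa's theorem this is convex in $a$. By the Gibbs principle, every probability measure $Q$ with $\mathrm{KL}(Q\|\mu)<\infty$ satisfies
$$\Psi_{y,M}(a)\le\mathrm{KL}(Q\|\mu)+\int\Big\{\tfrac12\langle x-a,M(x-a)\rangle-\langle y,x-a\rangle\Big\}\,dQ .\tag{4}$$
Apply (4) with $a=m_U$ and $Q=Q_U$, and take expectations. Jensen's inequality and (3) show that
$$\Phi(y,M):=\Psi_{y,M}(m)-\tfrac\kappa2\operatorname{tr}M\le5q\qquad\text{for all }y\text{ and }M\succeq0 .$$

The function $\Phi$ attains its maximum. Indeed, choose $\delta\le1/2$ such that the closed ball of radius $2\delta$ about $m$ lies in the interior of the support. Apply (4) with $a=m$ and $Q$ uniform on the ball of radius $\delta$ about $m+\delta y/|y|$, or about $m$ if $y=0$. This gives
$$\Phi(y,M)\le A-\delta|y|-\tfrac12(\kappa-1)\operatorname{tr}M,$$
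with $A$ independent of $(y,M)$.

At a maximizer, let $Q$ be proportional to the integrand of $\Psi_{y,M}(m)$ times $\mu$. It is log-concave. Stationarity in $y$ says that its mean is $m$. Optimality over $M\succeq0$ says that $\operatorname{Cov}(Q)\preceq\kappa I$ and $\operatorname{tr}\{M\operatorname{Cov}(Q)\}=\kappa\operatorname{tr}M$. Consequently $\mathrm{KL}(Q\|\mu)=\Phi(y,M)\le5q$. ∎

**Proof of Theorem 3.** Suppose that $m_1,\dots,m_N\in\mathcal B_q(\mu)$, with $N=\lceil e^{12q}\rceil$, have pairwise distances greater than $\delta=C_0q^{1/2}\log(2J)$. Let $X_i\sim Q_i$, where $Q_i$ is given by Lemma 3 for $m_i$. Put $u_{il}=(m_l-m_i)/|m_l-m_i|$.

Apply Theorem 2 to the standardized version of $X_i$. For $C_0$ large enough,
$$E\max_{l\ne i}|\langle X_i-m_i,u_{il}\rangle|\le C\log(2J)\{2\kappa\log(2N)\}^{1/2}\le\delta/4 .$$
Let $A_i$ be the set of points strictly closer to $m_i$ than to every other $m_l$. By Markov's inequality, $Q_i(A_i)\ge1/2$. The sets $A_i$ are disjoint, so $\mu(A_i)\le1/N$ for some $i$. For this $i$,
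$$\mathrm{KL}(Q_i\|\mu)\ge Q_i(A_i)\log\frac1{\mu(A_i)}-\log2\ge6q-\log2>5q,$$
which is a contradiction. ∎

**Lemma 4.** *Let $\mu$ be as in Theorem 3, let $p\ge1$, and let $S\subset\mathcal B_p(\mu)$ be nonempty. Then $|z|\le Cp$ on $S$. Moreover, there is a finite $T\subset S$ such that*
$$\sup_{z\in S}\operatorname{dist}(z,T)\le Cp^{1/2}\log(2J),\qquad w(T)\le Cp\log(2J)\log(2p).$$

**Proof.** By Borell's lemma, $\int e^{c\langle x,u\rangle}d\mu\le2$ for all unit vectors $u$. The Gibbs principle then gives $c\langle z,u\rangle\le p+\log2$ on $S$, which is the first claim.

For $1\le q\le p$, replacing $Q$ by $(q/p)Q+(1-q/p)\mu$ shows that $\mathcal B_p\subset(p/q)\mathcal B_q$. Put $L=C_0\log(2J)$, enlarging $C_0$ so that $S$ has diameter at most $Lp$. By Theorem 3, a subset of $S$ with pairwise distances greater than $Lp/q^{1/2}$ has at most $e^{12q}$ points.

Let $T$ be a maximal such subset for $q=p$. It approximates $S$ as required. Its covering numbers satisfy $\log N(u)\le12p$ for all $u>0$, and $\log N(u)\le12(Lp/u)^2$ for $Lp^{1/2}\le u\le Lp$. Dudley's entropy bound gives
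$$w(T)\le C\Big(Lp+\int_{Lp^{1/2}}^{Lp}\frac{Lp}u\,du\Big)\le CLp\log(2p).\qquad∎$$

**Proof of Theorem 4.** Let $\Pi$ and $\epsilon$ be as in (a). We construct a frame and a set $\mathcal P$, with $1\le k\le J\le n^2$, such that
$$d_H(\mathcal D,\mathcal P)\le C\epsilon\log n,\qquad k\le2n\epsilon^2,\qquad W_k(\mathcal P)\le Cn\epsilon^3\log^2n .\tag{5}$$
If $\epsilon>1$ or $\Pi$ is a point mass, a single point $\mathcal P$ with $k=J=1$ suffices. Otherwise put $p=\lceil n\epsilon^2\rceil$, so that $1\le p\le\min(n,2n\epsilon^2)$.

By Lemma 1, $F_n(\Pi,\theta)\le4\epsilon^2-4/n$ on $\mathcal D$. After conditioning $\Pi$ on a sufficiently large ball, we may assume that it has compact support and that $F_n\le4\epsilon^2$ on $\mathcal D$. By (1), each $\theta\in\mathcal D$ has a probability measure $Q_\theta$ with
$$\int|x-\theta|^2dQ_\theta\le4\epsilon^2,\qquad\mathrm{KL}(Q_\theta\|\Pi)\le2p .\tag{6}$$
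Its mean $m_\theta$ satisfies $|m_\theta-\theta|\le2\epsilon$.

Let $\bar m$ be the mean of $\Pi$. Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the nonzero eigenvalues of its covariance, with orthonormal eigenvectors $e_1,\dots,e_d$. Consider the marginals on the first $j$ directions. Theorem 1 bounds the density of the marginal of $\Pi$ by $(C/\sigma_j)^j$. By (6), the entropy of the marginal of $Q_\theta$ is at most $(j/2)\log(8\pi e\epsilon^2/j)$. Thus $2p\ge j\log\{j^{1/2}\sigma_j/(C\epsilon)\}$, and
$$j^{1/2}\sigma_j\le C\epsilon\qquad(p\le j\le d).\tag{7}$$

Put $z_{\theta j}=\langle m_\theta-\bar m,e_j\rangle/\sigma_j$. The first claim of Lemma 4, applied to the standardized version of $\Pi$, gives $\sum_jz_{\theta j}^2\le Cp^2$. Combining this with (7),
$$\Big|\theta-\bar m-\sum_{i\le\min(j,d)}\sigma_iz_{\theta i}e_i\Big|\le2\epsilon+Cp\,\epsilon\,j^{-1/2}\qquad(j\ge p).\tag{8}$$

Choose $k=\min(p,d)$, $J=\min(p^2,d)$ and the frame $(e_1,\dots,e_J)$. By (8), discarding the directions after $J$ leaves an error of at most $C\epsilon$. This is what removes the dependence on the ambient dimension.

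The vectors $z_\theta=(z_{\theta j})_{j\le J}$ belong to $\mathcal B_{2p}(\mu)$, where $\mu$ is the standardized marginal of $\Pi$ on the frame. Let $T$ be the set that Lemma 4 provides for them, and let $z_\theta'\in T$ be nearest to $z_\theta$. Define
$$x_\theta=\bar m+\sum_{j\le k}\sigma_jz_{\theta j}e_j+\sum_{k<j\le J}\sigma_jz'_{\theta j}e_j,$$
and let $\mathcal P$ be the closed convex hull of $\{x_\theta:\theta\in\mathcal D\}$.

For $j>k$, (7) gives $\sigma_j\le C\epsilon p^{-1/2}$. Hence $|x_\theta-\theta|\le C\epsilon\log n$. Since $\mathcal D$ is convex, the first bound in (5) follows. By (7) and the contraction principle for Gaussian sums,
$$W_k(\mathcal P)\le E\max_{z\in T}\sum_{k<j\le J}j^{1/2}\sigma_jg_jz_j\le C\epsilon\,w(T)\le C\epsilon p\log^2n .$$
This proves (5).

Insert (5) in Lemma 2, with $\tau=\epsilon\ge n^{-1/2}$ and $D=2+C\epsilon\log n$. This gives $F_n(\tilde\Pi_\lambda,\theta_0)\le C\epsilon^2\log^2n$ on $\mathcal D$, and (a) follows from Lemma 1. The bounds (5) also give $\mathcal C_n(\mathcal D)\le C\epsilon^2\log^2n$, which is the lower bound in (b).

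For the upper bound, taking $\mathcal P$ to be a point of $\mathcal D$ shows that $\mathcal C_n(\mathcal D)<5$. We may therefore restrict Definition 1 to sets $\mathcal P$ of diameter at most $8$. For each of these, apply Lemma 2 with $\tau=\max[n^{-1/2},\{W_k(\mathcal P)/n\}^{1/3}]$. The result is at most $C\log n$ times the expression in Definition 1. Lemma 1 completes the proof. ∎

## Appendix C: Proofs for the Examples

In the proof of Theorem 5, constants may depend on $s$. For $x\in\mathbb R^n$, let $\omega_x$ be the signed measure with mass $n^{s-1}(\Delta^sx)_j$ at $j/n$, for $1\le j\le n-s$. Then $x\in\mathcal M_s$ exactly when $\omega_x\ge0$. Define
$$a_j(i)=n^{1-s}\binom{i-j-1}{s-1}\quad(i>j),\qquad a_j(i)=0\quad(i\le j).$$
The measure $\omega_{a_j}$ is the unit mass at $j/n$, and $ua_j\in\mathcal D_s$ for $0\le u\le1$. Every $\theta\in\mathcal D_s$ is the sum of a convex combination of $0,a_1,\dots,a_{n-s}$ and a polynomial of degree less than $s$ with norm at most $2$.

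**Proof of Theorem 5(a).** Let $\phi$ be smooth and supported in a subinterval of $[1/8,7/8]$ of length $\ell\ge1/n$. For large $n$, summation by parts and the Cauchy–Schwarz inequality give
$$\Big|\int\phi\,d\omega_x\Big|\le C\,\|\phi^{(s)}\|_\infty\,\ell^{1/2}\,|x| .\tag{9}$$
Fix such a function $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$.

Put $\epsilon=c_0n^{-b/(2b+1)}$ and $h=A\epsilon^{1/b}$. We will choose $A$ large and then $c_0$ small. Note that $h\to0$ and $nh\to\infty$. Write $\mu_\theta=\Pi(\cdot\mid Y_n=\theta)$. By Lemma 1, it suffices to derive a contradiction from the assumption that $\rho_n(\Pi,\theta)\le\epsilon^2$ throughout $\mathcal D_s$.

*Step 1: some window has very little mass.* Since $\omega_x\ge0$ on the support of $\Pi$, applying (9) to $\chi$ gives $\int\omega_x[1/4,3/4]\,d\mu_0(x)\le C\epsilon$. For large $n$, the interval $[1/4,3/4]$ contains at least $1/(8h)$ disjoint intervals $[t-h,t+h]$ centered at grid points $t=j/n$. For one of them, say $I$, the linear functional $v(x)=\omega_x(I)$ has $\mu_0$-mean at most $C\epsilon h$. Under $\mu_0$ it is nonnegative and log-concave, so Borell's lemma yields
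$$\mu_0(v\ge\epsilon/2)\le Ce^{-c/h}.\tag{10}$$

*Step 2: the posterior must be able to fill that window.* Let $a=a_j$, where $t=j/n$ is the center of $I$. We choose a smooth $\phi\le1_I$ with $\phi(t)=1$. For $s\le2$, take a fixed bump function rescaled to $I$. For $s\ge3$, take $\phi(u)=\chi(u)\{1-(u-t)^2/h^2\}$. In both cases, (9) shows that every $x\in\mathcal M_s$ satisfies
$$v(x)\ge\int\phi\,d\omega_x\ge1-Ch^{-b}|x-a| .$$
Choose $A$ so that the right side is at least $1/2$ when $|x-a|\le2\epsilon$. By Markov's inequality, $\mu_a(v\ge1/2)\ge3/4$.

*Step 3: interpolation.* By Prékopa's theorem,
$$\psi(\theta,u)=-\log\int_{\{v\ge u\}}e^{-n|x-\theta|^2/2}\,d\Pi(x)$$
is jointly convex in $(\theta,u)$. At $u=0$ the restriction is vacuous. The gradient of $\psi(\cdot,0)$ at $\theta$ is $n\int(\theta-x)\,d\mu_\theta(x)$, which has norm at most $n\epsilon$ on the segment from $0$ to $a$. With Step 2, this gives
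$$\psi(a,1/2)\le\psi(a,0)+1\le\psi(0,0)+n\epsilon+1 .$$
By convexity, $\psi(\epsilon a,\epsilon/2)\le\psi(0,0)+n\epsilon^2+1$. Therefore
$$e^{-n\epsilon^2-1}\le\int_{\{v\ge\epsilon/2\}}e^{n\epsilon\langle x,a\rangle}d\mu_0\le\mu_0(v\ge\epsilon/2)^{1/2}\Big(\int e^{2n\epsilon\langle x,a\rangle}d\mu_0\Big)^{1/2}.$$
The mean of $\mu_0$ has norm at most $\epsilon$, and all its exponential tilts have covariance at most $1/n$ in every direction. The last integral is thus at most $e^{4n\epsilon^2}$, and $\mu_0(v\ge\epsilon/2)\ge e^{-6n\epsilon^2-2}$.

Comparing with (10) gives $c/h\le6n\epsilon^2+C$, that is,
$$cA^{-1}c_0^{-1/b}\,n^{1/(2b+1)}\le6c_0^2\,n^{1/(2b+1)}+C .$$
This fails when $c_0$ is small and $n$ is large. ∎

**Proof of Theorem 5(b).** Put $h=n^{-1/(2b+1)}$. Choose at most $C/h$ knots in $\{1,\dots,n-s\}$, including both endpoints, with gaps at most $\lceil nh\rceil$. Approximate each $a_j$ by linear interpolation in $j$ between the adjacent knots.

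For $s\le2$, the error vanishes outside $Cnh$ coordinates and is at most $Ch^{s-1}$ on them. For $s\ge3$, the second differences of $a_j(i)$ in $j$ are at most $n^{-2}$, so the error is at most $Ch^2$ in every coordinate. In both cases its norm is at most $Ch^b$.

Let $S$ be the sum of two sets: the polynomials of degree less than $s$ with norm at most $2$, and the convex hull of $0$ and the vectors $a_j$ at the knots. Then $S\subset\mathcal M_s$ is convex, with dimension at most $C/h$ and diameter at most $6$. Each $\theta_0\in\mathcal D_s$ is within $Ch^b$ of some $x_0\in S$.

Let $\Pi$ be uniform on $S$, and in (1) take $Q$ uniform on $x_0+(S-x_0)/n$. This gives $F_n\le C\{h^{2b}+(nh)^{-1}\log n\}$. Lemma 1 completes the proof. ∎

**Proof of Theorem 5(c).** At level $l$, the vector $a_j$ is a polynomial of degree less than $s$ on every block except the one containing $j$. On that block it has at most $n2^{-l}$ nonzero entries, each at most $2^{-l(s-1)}$. Hence
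$$\operatorname{dist}(a_j,V_l)^2\le2^{-l(2s-1)}.\tag{11}$$

Choose $l_0$ with $2^{l_0}\le n^{1/(2s+1)}<2^{l_0+1}$, and put $k=\dim V_{l_0}\le s2^{l_0}$. The frame vectors in $V_{l+1}\cap V_l^\perp$ have indices at most $s2^{l+1}$, and $V_l=\mathbb R^n$ once $2^l\ge n$. By (11),
$$\sum_{i>k}i\,\langle a_j,e_i\rangle^2\le\sum_{l\ge l_0,\ 2^l<n}s2^{l+1}2^{-l(2s-1)}\le C\,2^{-2l_0(s-1)}\log n .$$
Polynomials lie in $V_0$ and do not contribute to $W_k$. So $W_k(\mathcal D_s)$ is bounded by the expected maximum of at most $n$ centered Gaussian variables whose variances obey this bound. It follows that $W_k(\mathcal D_s)\le C2^{-l_0(s-1)}\log n$.

With $J=n$, $D=2$ and $\tau=n^{-s/(2s+1)}$, every term in Lemma 2 is at most $Cn^{-2s/(2s+1)}\log n$. Lemma 1 completes the proof. ∎

**Proof of Proposition 1.** Suppose that $\Pi$ is supported in the simplex. Some coordinate $x_i$ has prior mean at most $1/n$, so Borell's lemma gives $\Pi(x_i\ge1/2)\le Ce^{-cn}$. At the $i$th vertex, the integral in (1) is at most $Ce^{-cn}+e^{-n/8}$. Thus $F_n\ge c$ for large $n$, and Lemma 1 gives the first claim.

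For a general log-concave probability measure, define $\epsilon$ and $p$ as in the proof of Theorem 4. We may assume that $\epsilon\le1/8$, so that $\Pi$ is not a point mass and $p\le j=\lfloor n/2\rfloor$. The squared distances from the $n$ vertices to any affine subspace of dimension at most $j$ sum to at least $n-j-1$. For $n\ge4$, some vertex is therefore at distance at least $1/2$ from it. Now (8) gives $1/4\le Cn^{1/2}\epsilon^3$, so $\epsilon^2\ge cn^{-1/3}$. This proves the second claim.

In the coordinate frame, $W_0(\mathcal D)\le(2n\log n)^{1/2}$. Lemmas 1 and 2, with $k=0$ and $\tau=n^{-1/6}$, give the last claim. ∎
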